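# MINIMAX ESTIMATION OF THE COMPOSITION OF A LOT WHEN THE PRODUCER REACTS TO THE INSPECTION

Claude

*Autonomous unpublished manuscript*

This paper treats the multivariate hypergeometric and multinomial estimation problems when the units are made one after another by an opponent who watches the inspection. For a fixed number of categories and every even convex loss of polynomial growth, we find the exact limit of the minimax risk. All estimators are allowed, and so are all sequential plans that select a unit before seeing it. The limit is the value of a control problem for Brownian motion, and it can be much larger than the classical one. When the loss is a norm, we also determine the minimax risk up to absolute constants for every sample size and every number of categories.

**1. Introduction.** The classical minimax estimators of the composition of a lot ([8], [14], [16]) guard against the worst lot, but they assume that the lot is complete before sampling begins. Rutkowska [14] considers an examination that destroys the unit. If such an examination takes place during production, the producer sees which units were taken and can choose the next ones accordingly. The unknown parameter is then a strategy of the producer, and the minimax risk is the infimum, over procedures, of the supremum of the risk over strategies.

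We identify the $k\ge2$ categories with the basis vectors $e_1,\dots,e_k$ of $\mathbb R^k$ and denote their convex hull by $\Delta$. The Euclidean norm is $|\cdot|$, the scalar product of vectors or matrices is $\langle\cdot,\cdot\rangle$, and $\xi$ is a standard normal vector in $\mathbb R^k$. For $p\in\Delta$ put

$$S(p)=(\mathrm{Id}-p\mathbf 1^T)\,\mathrm{diag}(\sqrt{p_1},\dots,\sqrt{p_k}),\qquad \Sigma(p)=S(p)S(p)^T=\mathrm{diag}(p)-pp^T .$$

Thus $\Sigma(p)$ is the covariance matrix of one unit with distribution $p$, and $\operatorname{tr}\Sigma(p)\le1$.

A loss $\ell:\mathbb R^k\to[0,\infty)$ is called *regular* if it is even, convex and of at most polynomial growth. For such a loss let

$$\Gamma(\ell)=\sup\mathrm E\,\ell\Big(\int_0^1S(p_t)\,dW_t\Big).\tag{1.1}$$

Here $W$ is a $k$-dimensional Brownian motion, and the supremum is over all progressively measurable controls with values in $\Delta$. Constant controls give $\Gamma_0(\ell)=\max_p\mathrm E\,\ell(S(p)\xi)$, which is the limiting maximum risk of the sample frequencies in the classical problem.

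Theorems 1 and 2 show that, for fixed $k$ and regular $\ell$, the normalized minimax risk against a reacting producer tends to $\Gamma(\ell)$. The main difficulty is the lower bound, because a producer who steers the error of estimation may reveal that error by the way he steers. We show that he can steer optimally while concealing its sign. The same idea gives the nonasymptotic Theorem 3. Section 5 evaluates the limit for particular losses, and Section 6 discusses earlier work.

It will be enough to treat Lipschitz losses. Indeed, the functions $\ell_L(z)=\inf_y\{\ell(y)+L|z-y|\}$ are regular and $L$-Lipschitz. They increase to $\ell$ and agree with it on any given ball when $L$ is large, and $\Gamma(\ell_L)\uparrow\Gamma(\ell)$ by monotone convergence. Lower bounds therefore pass from $\ell_L$ to $\ell$. So do upper bounds, provided that every moment of the normalized error is uniformly bounded.

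We shall use two lemmas.

LEMMA 1. *Let $\ell$ be regular and $L$-Lipschitz, and let $\varepsilon>0$.*

(a) *There is a smooth function $\varphi$ on $[0,1]\times\mathbb R^k$, with bounded derivatives of every positive order, such that*

$$\varphi(1,\cdot)\ge\ell,\qquad\varphi(0,0)\le\Gamma(\ell)+\varepsilon,\qquad\partial_t\varphi+\tfrac12\langle\Sigma(p),D^2\varphi\rangle\le0\quad(p\in\Delta).$$

(b) *There are an integer $m$ and a finite set $\Pi\subset\Delta$ such that the functions*

$$u_m=\ell,\qquad u_{i-1}(z)=\max_{p\in\Pi}\mathrm E\,u_i\big(z+m^{-1/2}S(p)\xi\big)\tag{1.2}$$

*satisfy $u_0(0)\ge\Gamma(\ell)-\varepsilon$. They are even and convex, and for $s\ge0$, $p\in\Delta$,*

$$\mathrm E\,u_i\big(z+\sqrt s\,S(p)\xi\big)\le\ell(z)+L\sqrt{s+(m-i)/m}.\tag{1.3}$$

Proof. (a) Let $u(s,z)=\sup\mathrm E\,\ell\big(z+\int_0^sS(p_t)dW_t\big)$. Then

$$|u(s,z)-u(s',z')|\le L\big(|z-z'|+|s-s'|^{1/2}\big).$$

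Use a constant control $p$ for a time $h$, and afterwards a control that is nearly optimal for the point reached. By the Lipschitz property, countably many such controls suffice. This gives

$$u(s+h,z)\ge\mathrm E\,u\big(s,z+\sqrt h\,S(p)\xi\big).$$

Take a smooth probability density $\phi$ supported in $(0,\delta^2)\times\{|y|<\delta\}$, where $4L\delta\le\varepsilon$, and put

$$\varphi(t,z)=2L\delta+\iint u(1-t+s,z+y)\,\phi(s,y)\,ds\,dy.$$

The bounds on the derivatives and the first two inequalities follow from the continuity estimate for $u$. Moreover $\varphi(t-h,z)\ge\mathrm E\,\varphi(t,z+\sqrt hS(p)\xi)$, and letting $h\to0$ gives the third inequality.

(b) Every control can be approximated in mean square by controls that take finitely many values and change only at the times $i/m$. By the Itô isometry, one such control achieves at least $\Gamma(\ell)-\varepsilon$ in (1.1). By backward induction it achieves at most $u_0(0)$. Evenness and convexity are preserved by (1.2). Finally, using the maximizers in (1.2), we can write the left side of (1.3) as $\mathrm E\,\ell(z+Y)$ with $\mathrm E|Y|^2\le s+(m-i)/m$. ∎

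Below, a Dirichlet distribution with some zero parameters is understood to be concentrated on the corresponding face of $\Delta$.

LEMMA 2. *Let $P$ have the Dirichlet distribution with parameter $a\pi$, where $a>0$ and $\pi\in\Delta$. Given $P$, let $V$ be multinomial with parameters $b$ and $P$. As $\min(a,b)\to\infty$, each of the vectors*

$$\sqrt a\,(P-\pi),\qquad(V-b\pi)\big/\sqrt{b+b^2/a}$$

*can be coupled with $\xi$ so that its expected distance from $S(\pi)\xi$ tends to zero, uniformly in $\pi$.*

Proof. Both vectors have second moment at most 1. It is therefore enough to prove convergence in distribution along sequences for which $\pi\to\pi^0$ and $b/(a+b)$ converges.

Write $P=G/\sum_iG_i$, where the $G_i$ are independent gamma variables with shapes $a\pi_i$. Then $(G_i-a\pi_i)/\sqrt a$ tends to $N(0,\pi_i^0)$, also when $\pi_i^0=0$. Hence $\sqrt a(P-\pi)$ tends to $S(\pi^0)\xi$.

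Given $P$, the characteristic function of $(V-bP)/\sqrt b$ at $v$ equals $\exp(-v^T\Sigma(P)v/2)+O(b^{-1/2})$. Since $P\to\pi^0$ in probability, this vector and $\sqrt a(P-\pi)$ converge jointly to independent copies of $S(\pi^0)\xi$. The second vector of the lemma is their combination with coefficients $\sqrt{a/(a+b)}$ and $\sqrt{b/(a+b)}$. ∎

**2. Minimax estimation of the composition of a finite lot.** A lot of $N$ units is produced in $N$ steps. At step $t$ the producer chooses a category $x_t\in\{e_1,\dots,e_k\}$. Simultaneously the statistician decides whether to inspect the unit ($I_t=1$) or not ($I_t=0$). The producer knows all earlier $x_s$ and $I_s$. The statistician knows only his earlier decisions and the categories of the inspected units. Both may randomize.

At most $n$ units may be inspected, where $0<n<N$. At the end the statistician gives an estimate $f$ of $U=x_1+\dots+x_N$. Write

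$$r=\min(n,N-n),\qquad\sigma^2=\frac{N(N-n)}n,\qquad\rho_{N,n}(\ell)=\inf\sup\mathrm E\,\ell\Big(\frac{f-U}\sigma\Big).$$

The infimum is over all plans and estimators, and the supremum is over all strategies of the producer.

For $r\ge8$ define the following procedure. Put

$$q=(n-r^{2/3})/N,\qquad\gamma=n^{-1/2},$$

and let $J_1,\dots,J_N$ be independent Bernoulli variables with mean $q$. Take $I_t=J_t$ until $n$ units have been inspected, and $I_t=0$ afterwards. Starting from any $z_1\in\Delta$, let

$$z_{t+1}=z_t+\gamma I_t(x_t-z_t),\qquad f^0=\sum_{t=1}^N\Big\{z_t+\frac{I_t}q(x_t-z_t)\Big\}.\tag{2.1}$$

The procedure does not depend on the loss, and the coordinates of $f^0$ add up to $N$.

THEOREM 1. *Let $k$ be fixed and let $\ell$ be regular. If $\min(n,N-n)\to\infty$, then*

$$\rho_{N,n}(\ell)\to\Gamma(\ell),$$

*and the maximum risk of procedure* (2.1) *has the same limit. Moreover, for each $\varepsilon>0$ and all sufficiently large $r$, a single strategy of the producer forces a risk of at least $\Gamma(\ell)-\varepsilon$ on every procedure.*

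Proof. Let $\ell$ be $L$-Lipschitz. The moment bounds needed for general $\ell$ are obtained in the first step.

*Step 1. Reduction to a martingale.* Put

$$\tilde\sigma^2=N(1-q)/q,\qquad\kappa=(q\tilde\sigma)^{-1}=\{Nq(1-q)\}^{-1/2}.$$

Then $\tilde\sigma/\sigma\to1$ and $\kappa\le2r^{-1/2}$. Let $T$ be the time of the $n$-th inspection, or $N$ if there are fewer than $n$. Let $y_t=x_t-z_t$. We have

$$f^0-U=\sum_{t\le T}(J_t/q-1)y_t-\sum_{t>T}y_t.\tag{2.2}$$

The last sum vanishes unless $\sum J_t\ge n$. By Bernstein's inequality this event has probability at most $\exp(-r^{1/3}/5)$. Since $T\ge n$, the norm of that sum is always at most $\sqrt2(N-n)\le\sigma\sqrt{2r}$. After division by $\sigma$ it therefore tends to zero in all moments.

From now on we run the recursion for $z_t$ with $J_t$ in place of $I_t$, which changes nothing up to time $T$. Put

$$M_t=\tilde\sigma^{-1}\sum_{s\le t}(J_s/q-1)y_s,$$

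and let $\mathrm E_t$ denote expectation given $x_1,\dots,x_t,J_1,\dots,J_{t-1}$. The increments $\delta_t=M_t-M_{t-1}$ satisfy

$$\mathrm E_t\delta_t=0,\qquad\mathrm E_t\delta_t\delta_t^T=y_ty_t^T/N,\qquad|\delta_t|\le\sqrt2\,\kappa.\tag{2.3}$$

By the Burkholder–Rosenthal inequality, every moment of $\max_t|M_t|$ is uniformly bounded. By convexity, $\mathrm E\ell(M_T)\le\mathrm E\ell(M_N)$. For the upper bound it remains to estimate $\mathrm E\ell(M_N)$.

*Step 2. The upper bound.* Take $\varphi$ from Lemma 1(a), and write $H_t=D^2\varphi(t/N,M_t)$ and $\Sigma_t=\Sigma(z_t)$. The constants in this step depend only on $\varphi$ and $k$. Taylor's formula, (2.3), and Lemma 1(a) with $p=z_t$ give

$$\mathrm E\ell(M_N)\le\Gamma(\ell)+\varepsilon+\frac1{2N}\sum_{t=1}^N\mathrm E\langle y_ty_t^T-\Sigma_t,H_{t-1}\rangle+O(\kappa).\tag{2.4}$$

If $x$ is a vertex of $\Delta$ and $y=x-z$, the formula for the covariance of a mixture gives

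$$\Sigma(z+\gamma y)=(1-\gamma)\Sigma(z)+\gamma(1-\gamma)yy^T.\tag{2.5}$$

Consequently

$$y_ty_t^T-\Sigma_t=(q\gamma)^{-1}\mathrm E_t(\Sigma_{t+1}-\Sigma_t)+\gamma y_ty_t^T.$$

Summation by parts yields

$$\sum_t\langle\Sigma_{t+1}-\Sigma_t,H_{t-1}\rangle=O(1)-\sum_t\langle\Sigma_t,H_t-H_{t-1}\rangle-\sum_t\langle\Sigma_{t+1}-\Sigma_t,H_t-H_{t-1}\rangle.$$

By (2.3), we have $\mathrm E_t(H_t-H_{t-1})=O(1/N)$ and $H_t-H_{t-1}=O(\kappa)$. Also $\Sigma_{t+1}-\Sigma_t=O(\gamma J_t)$. The expectation of the right side is thus $O(1+Nq\gamma\kappa)$. Hence the third term on the right of (2.4) is

$$O\big(\gamma+(Nq\gamma)^{-1}+\kappa\big)=o(1),$$

uniformly over strategies. The maximum risk of (2.1) is therefore at most $\Gamma(\ell)+o(1)$.

*Step 3. The producer's strategy.* The strategy will not depend on the statistician's procedure. We may therefore fix the statistician's random numbers and regard his procedure as deterministic.

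Take $m$, $\Pi$ and $u_i$ from Lemma 1(b), fix an integer $B$, and put

$$b=\lfloor(N-n)/B\rfloor,\qquad A=nB^{-3/2}.$$

The producer works in $B$ blocks, and a block ends immediately after its $b$-th uninspected unit. At least $N-n$ units are uninspected, so all the blocks are completed. Any later units are of category 1.

At the start of block $j$ the producer selects $p^j\in\Pi$ by a rule given below. He draws $P^j$ from the Dirichlet distribution with parameter $Ap^j$, and makes the units of the block independently with distribution $P^j$.

Let $D_j$ be the statistician's record of block $j$. Let $\nu_j$ be the number of inspections in it, and let $X^j$ and $V^j$ be the sums of its inspected and uninspected units. Let $\mathcal G_j$ be generated by $D_j$, $p^j$ and everything that happened before block $j$.

Decisions within the block depend on its units only through those already inspected. Hence, given $\mathcal G_j$, the vector $P^j$ is Dirichlet with parameter $Ap^j+X^j$. Given also $P^j$, the vector $V^j$ is multinomial with parameters $b$ and $P^j$. Put

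$$\hat p^j=\frac{Ap^j+X^j}{A+\nu_j},\qquad Z_j=\frac{V^j-b\hat p^j}\sigma,\qquad\tau_j=\frac1{\sigma^2}\Big(b+\frac{b^2}{A+\nu_j}\Big).$$

We have $\sigma^2=(N-n)+(N-n)^2/n$, so $\tau_j\le B^{-1/2}$. Since $\sum\nu_j\le n$, the Cauchy–Schwarz inequality gives

$$\sum_j\tau_j\ge\frac1{\sigma^2}\Big(Bb+\frac{B^2b^2}{BA+n}\Big)\ge\Big(\frac{Bb}{N-n}\Big)^2\frac1{1+B^{-1/2}}.$$

Thus, for large $r$ and whatever the statistician does,

$$\max_j\tau_j\le B^{-1/2},\qquad\sum_{j=1}^B\tau_j\ge1-B^{-1/2}.\tag{2.6}$$

At the end of block $j$ the producer knows $Z_j$ and $Ap^j+X^j$. Using the coupling of Lemma 2, he draws a vector $\xi_j$ that is *exactly* standard normal and independent of $\mathcal G_j$, and for which

$$\mathrm E|Z_j-\sqrt{\tau_j}\,S(\hat p^j)\xi_j|=o(1).$$

Since $\hat p^j=\mathrm E(P^j\mid\mathcal G_j)$, we have $\mathrm E|\hat p^j-p^j|^2\le\mathrm E|P^j-p^j|^2\le1/A$. The function $S$ is uniformly continuous. Therefore, with

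$$K_j=\sum_{i\le j}\sqrt{\tau_i}\,S(p^i)\xi_i,\qquad K_0=0,$$

we obtain, uniformly over procedures,

$$\mathrm E\Big|\sum_{j=1}^BZ_j-K_B\Big|\to0.\tag{2.7}$$

It remains to choose the $p^j$. The blocks are grouped into consecutive stages $i=1,\dots,m$. Let $z$ be the value of $K$ when stage $i$ begins. Throughout that stage the producer uses the first element of $\Pi$, in a fixed order, that attains the maximum defining $u_{i-1}(z)$ in (1.2). The stage ends as soon as the sum of its $\tau_j$ is at least $1/m$. If blocks remain after stage $m$, he uses a fixed element of $\Pi$.

*Step 4. The sign of $K_B$ is concealed.* The expression maximized in (1.2) is even in $z$. By induction, $p^j$ is a function of $D_1,\dots,D_{j-1},\xi_1,\dots,\xi_{j-1}$ that is unchanged when all the $\xi_i$ change sign.

The conditional distribution of $D_j$, given the past, depends only on $p^j$ and $D_1,\dots,D_{j-1}$. The joint density of all the $D_j$ and $\xi_j$ is thus proportional to

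$$\prod_{j=1}^B\mathrm P(D_j\mid D_1,\dots,D_{j-1},p^j)\,e^{-|\xi_j|^2/2}.$$

This density is invariant under the simultaneous change of sign of all the $\xi_j$.

Now $U=U^0+\sigma\sum Z_j$, where $U^0$ is a function of the $D_j$ and $p^j$. The change of sign therefore fixes $Y=(f-U^0)/\sigma$ and reverses $K_B$. As $\ell$ is even and convex,

$$\mathrm E\ell(Y-K_B)=\tfrac12\mathrm E\{\ell(K_B-Y)+\ell(K_B+Y)\}\ge\mathrm E\ell(K_B).$$

Together with (2.7), this shows that every procedure has risk at least $\mathrm E\ell(K_B)-o(1)$.

*Step 5. The size of $K_B$.* After $j$ blocks, let $i$ be the stage to which the next block would belong. Let $p$ be the control of that stage, and let $s\in(0,1/m]$ be the part of $1/m$ that the stage has not yet used. Put

$$\Psi_j=\mathrm E\,u_i\big(z+\sqrt s\,S(p)\xi\big)\Big|_{z=K_j}.$$

If all stages have ended, put $\Psi_j=\ell(K_j)$. In particular $\Psi_0=u_0(0)$.

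We claim that $\mathrm E(\Psi_{j+1}\mid\mathcal G_{j+1})\ge\Psi_j$. If $\tau_{j+1}<s$, equality holds because variances of independent normal vectors add. If $\tau_{j+1}\ge s$, then $\Psi_{j+1}=u_i(K_{j+1})$, and the claim follows from the convexity of $u_i$. After stage $m$ it follows from the convexity of $\ell$.

By (2.6), each completed stage uses at most $1/m+B^{-1/2}$. If a stage is still open after block $B$, then (2.6) also gives $s+(m-i)/m\le mB^{-1/2}$. In either case, (1.3) shows that $\Psi_B\le\ell(K_B)+Lm^{1/2}B^{-1/4}$. Hence

$$\mathrm E\ell(K_B)\ge\Gamma(\ell)-\varepsilon-Lm^{1/2}B^{-1/4}.$$

We let $r\to\infty$, then $B\to\infty$, and finally $\varepsilon\to0$. ∎

**3. Minimax estimation of the mean parameter in the multinomial scheme.** Suppose now that all of $n$ units are observed, but that the producer controls only their distributions. At step $t$ he chooses $\theta_t\in\Delta$, knowing the whole past and possibly at random. The unit $x_t$ is then drawn from $\theta_t$. The statistician sees $x_1,\dots,x_n$ and estimates $\bar\theta=n^{-1}\sum\theta_t$. For a fixed, constant $\theta_t$ this is the usual multinomial problem.

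THEOREM 2. *Let $k$ be fixed and let $\ell$ be regular. Then*

$$\lim_{n\to\infty}\ \inf_f\sup\mathrm E\,\ell\big(\sqrt n(f-\bar\theta)\big)=\Gamma(\ell),$$

*and the estimator $\bar x=n^{-1}\sum x_t$ attains this limit.*

Proof. The martingale $M_t=n^{-1/2}\sum_{s\le t}(x_s-\theta_s)$ has increments bounded by $\sqrt{2/n}$, with conditional covariances $\Sigma(\theta_t)/n$. Its moments are uniformly bounded, so we may take $\ell$ Lipschitz. Taylor's formula and Lemma 1(a) give

$$\mathrm E\ell(M_n)\le\Gamma(\ell)+\varepsilon+O(n^{-1/2}).$$

For the lower bound use $B$ blocks of $b=\lfloor n/B\rfloor$ units. Put $\theta_t=P^j$ in block $j$, and $\theta_t=e_1$ after the last block. Define $A$, $P^j$ and $\hat p^j$ as in Step 3, with $\nu_j=b$, and put

$$Z_j=\frac{b(P^j-\hat p^j)}{\sqrt n},\qquad\tau_j=\frac{b^2}{n(A+b)}.$$

Then $\tau_j\le1/B$ and $\sum\tau_j\to(1+B^{-1/2})^{-1}$, so (2.6) holds for large $n$. The first assertion of Lemma 2 supplies the vectors $\xi_j$ and gives (2.7). Finally, $\sqrt n\,\bar\theta-\sum Z_j$ is a function of the observations and the $p^j$. Steps 4 and 5 now apply without change. ∎

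**4. The minimax risk for an arbitrary sample size.** Let $\|\cdot\|$ be a seminorm on $\mathbb R^k$, and let $\eta_1,\eta_2,\dots$ be independent fair signs. Define

$$R_r=\max\mathrm E\Big\|\sum_{i=1}^r\eta_i(a_i-a_i')\Big\|.\tag{4.1}$$

The maximum is over all choices of categories $a_i,a_i'$ as functions of $\eta_1,\dots,\eta_{i-1}$. Allowing them to depend also on independent random numbers does not increase it.

The sequence $R_r$ is nondecreasing and subadditive. With $\Lambda=\max\|e_i-e_j\|$, Khinchin's inequality gives $R_r\ge\Lambda\sqrt{r/2}$.

THEOREM 3. *For every $k$, every seminorm and all $0<n<N$, the problem of Section 2 satisfies*

$$\frac18\,\frac Nn\,R_r\le\inf\sup\mathrm E\|f-U\|\le4\,\frac Nn\,R_r,\qquad r=\min(n,N-n).$$

*For every $n\ge1$, the problem of Section 3 satisfies*

$$\frac{R_n}{16n}\le\inf\sup\mathrm E\|f-\bar\theta\|\le\frac{R_n}n.$$

Proof. *Lower bound for the lot.* Fix the statistician's random numbers. Cut the lot into consecutive blocks of length $b=\max(1,\lfloor N/2n\rfloor)$, so that $b\ge N/4n$. Call a full block *missed* if none of its units is inspected. At least $r$ blocks are missed. Indeed, there are at least $2n$ full blocks if $n\le N/2$, and $b=1$ otherwise.

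Take functions $a_i,a_i'$ attaining (4.1). The producer draws independent fair signs $\zeta,\epsilon_1,\epsilon_2,\dots$, where $\epsilon_j$ belongs to block $j$. When block $j$ turns out to be the $i$-th missed block, he puts $\eta_i=\zeta\epsilon_j$.

As long as exactly $i-1<r$ blocks have been missed, he fills the next block $j$ with units of category $a_i$ if $\epsilon_j=1$, and of category $a_i'$ otherwise. After $r$ misses he makes only category 1. Whether block $j$ is missed is decided before $\epsilon_j$ can affect the record. Hence $\eta_1,\dots,\eta_r$ are independent fair signs.

Now reverse $\zeta$, together with the $\epsilon_j$ of the first $r$ missed blocks. By induction over the blocks, this changes neither the record, nor the set of missed blocks, nor the $\eta_i$. It is therefore an involution of the finite set of sign sequences, and it preserves their uniform distribution. It fixes $f$ and changes $U$ by $\pm b\sum_{i\le r}\eta_i(a_i-a_i')$. The triangle inequality gives $2\mathrm E\|f-U\|\ge bR_r$.

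*Upper bound for the lot.* Use (2.1) with $q=n/N$, $\gamma=0$ and $z_t=e_1$. Then

$$q(f^0-U)=\sum_t(J_t-q)y_t-\sum_t(J_t-I_t)y_t.$$

The expected seminorm of the second sum is at most

$$\Lambda\,\mathrm E\Big(\sum J_t-n\Big)_+\le\tfrac12\Lambda\sqrt r\le R_r.$$

Let $(J_t')$ be an independent copy of $(J_t)$. By Jensen's inequality, the expected seminorm of the first sum is at most $\mathrm E\|\sum(J_t-J_t')y_t\|$.

Condition on the producer's random numbers, on the set $\{t:J_t\ne J_t'\}$, and on the $J_t$ outside this set. The nonzero differences are then independent fair signs, and each $y_t$ depends only on the earlier ones. If the set has $\nu$ elements, the conditional expectation is at most $R_\nu\le(1+\nu/r)R_r$. Since $\mathrm E\nu=2Nq(1-q)\le2r$, the first sum contributes at most $3R_r$.

*Upper bound for the multinomial scheme.* At step $t$ draw $a_t,a_t'$ independently from $\theta_t$. Let a fair sign $\eta_t$ decide which of them is $x_t$, and call the other $x_t'$. The producer does not see $x_t'$. By Jensen's inequality,

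$$n\,\mathrm E\|\bar x-\bar\theta\|\le\mathrm E\Big\|\sum(x_t-x_t')\Big\|=\mathrm E\Big\|\sum\eta_t(a_t-a_t')\Big\|\le R_n.$$

*Lower bound for the multinomial scheme.* Repeat the first construction with blocks of one unit and with $r'=\lceil n/2\rceil$ in place of $r$. Take $\theta_t=\frac34a_i+\frac14a_i'$ if $\epsilon_t=1$, and $\theta_t=\frac14a_i+\frac34a_i'$ otherwise.

Such a unit can be generated as follows. With probability $1/2$ it has the category indicated by $\epsilon_t$. Otherwise it is $a_i$ or $a_i'$ according to an independent toss, and we call it missed. After seeing $x_t$, the producer can draw the indicator of a miss from its conditional distribution. He may therefore act as if he knew it.

The involution again preserves the observations. With probability at least $1/2$, and independently of the $\eta_i$, there are $r'$ misses. In that case $n\bar\theta$ changes by $\pm\frac12\sum_{i\le r'}\eta_i(a_i-a_i')$. Thus

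$$2n\,\mathrm E\|f-\bar\theta\|\ge R_{r'}/4\ge R_n/8.\qquad∎$$

**5. The minimax risk for particular loss functions.** We first consider the distances commonly used for distributions on unordered and on ordered categories.

THEOREM 4. (a) *If $\ell(z)=\sum|z_i|$, then*

$$\sqrt k-4\le\Gamma(\ell)\le\sqrt{k-1}.$$

(b) *If $\ell(z)=\max_j|z_1+\dots+z_j|$, then $\Gamma(\ell)\le\sqrt{(\ln k)/6}+\frac12$, and*

$$\Gamma(\ell)\sim\sqrt{\frac{\ln k}6}\qquad(k\to\infty).$$

For comparison, $\Gamma_0(\ell)=\sqrt{2(k-1)/\pi}$ in (a). In (b), $\Gamma_0(\ell)$ is bounded, for all $k$, by the expected maximum modulus of a Brownian bridge, which is less than $0.87$.

Proof. Write $M(t)=\int_0^tS(p_s)dW_s$.

(a) Since $\operatorname{tr}\Sigma(p)\le1-1/k$, the upper bound follows from the Cauchy–Schwarz inequality.

Put $\alpha=k^{-1/2}$. Call coordinate $i$ active until $|M_i|$ first reaches $\alpha$. Let $T$ be the first time at which at most $\sqrt k$ coordinates are active. Before $T$ let the control be uniform on the active coordinates, and afterwards let it be $e_1$. Inactive coordinates do not move, and $M$ stops at $T$. Thus $|M_i|\le\alpha$ always.

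By Itô's formula,

$$|M(t)|^2=\int_0^t\operatorname{tr}\Sigma(p_s)\,ds+Y(t),$$

where $Y$ is a martingale whose variance rate is $4M^T\Sigma(p)M\le4\alpha^2$. If $T\le1$, then $|M(T)|^2\ge1-\alpha$, and so $T\ge1-\alpha-|Y(T)|$. It follows that $\mathrm E\min(T,1)\ge1-3\alpha$.

Before $T$ we have $\operatorname{tr}\Sigma(p)\ge1-\alpha$, so $\mathrm E|M(1)|^2\ge1-4\alpha$. Finally, $\sum|M_i|\ge|M|^2/\alpha$.

(b) Put $Y_j=M_1+\dots+M_j$, $F_j=p_1+\dots+p_j$ and $h(y)=|y|(1-|y|)$. The variance rate of $Y_i-Y_j$ is $h(F_i-F_j)$.

For weights $w\in\Delta$, let $v_j$ be the variance rate of $dY_j-\sum_iw_idY_i$, and let $v=\sum w_jv_j$. Then

$$v=\frac12\sum_{i,j}w_iw_jh(F_i-F_j),\qquad v_j=\sum_iw_ih(F_i-F_j)-v.\tag{5.1}$$

For $|y|\le1$,

$$h(y)=\frac16-\sum_{l\ge1}\frac{\cos2\pi ly}{\pi^2l^2}.\tag{5.2}$$

Each cosine is positive definite, so $v\le1/12$ for all $p$ and $w$.

The processes $\Phi^\pm=\lambda^{-1}\ln\sum_je^{\pm\lambda Y_j}$ have drift $\lambda v/2\le\lambda/24$, where $w_j$ is proportional to $e^{\pm\lambda Y_j}$. Their martingale parts $Q^\pm$ have variance rate at most $1/4$. Therefore

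$$\mathrm E\ell(M(1))\le\frac{\ln k}\lambda+\frac\lambda{24}+\mathrm E\max\{Q^+(1),Q^-(1)\}\le\frac{\ln k}\lambda+\frac\lambda{24}+\frac12.$$

Taking $\lambda^2=24\ln k$ proves the upper bound.

For the lower bound fix $\delta\in(0,1/3)$, put

$$\lambda^2=\frac{24(1-\delta)\ln k}{(1+\delta)(1+12\delta)},$$

and use the control $p=w$, where

$$dw_j=\lambda w_j\Big(dY_j-\sum_iw_i\,dY_i\Big),\qquad w_j(0)=1/k.\tag{5.3}$$

The coefficients are smooth inside $\Delta$, and each $\ln w_j$ has bounded drift and variance rate. The solution therefore exists for all time and stays inside $\Delta$.

Let $T$ be the first time at which $\max_jw_j\ge\delta$. Take $\omega$ uniform on $[0,1]$ and define the index $\iota$ by $F_{\iota-1}<\omega\le F_\iota$. Then $\iota$ has distribution $w$, and before $T$ the mean of $|F_\iota-\omega|$ is $\frac12\sum w_j^2\le\delta/2$.

The function $h$ is 1-Lipschitz on $[-1,1]$, and by (5.2) the mean of $h(\omega-F_j)$ is $1/6$. Hence $\sum_iw_ih(F_i-F_j)$ is within $\delta/2$ of $1/6$ for every $j$. By (5.1), before $T$,

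$$v\ge\frac1{12}-\frac\delta4,\qquad v_j\le\frac1{12}+\delta.$$

The drift of $w_j^{1+\delta}$ is $\frac12\delta(1+\delta)\lambda^2v_jw_j^{1+\delta}$. Gronwall's inequality gives

$$\mathrm E\sum_jw_j^{1+\delta}(\min(T,1))\le k^{-\delta}\exp\Big\{\tfrac12\delta(1+\delta)\lambda^2\big(\tfrac1{12}+\delta\big)\Big\}=k^{-\delta^2}.$$

Thus $\mathrm P(T\le1)\le\delta^{-1-\delta}k^{-\delta^2}\to0$.

Finally, $\ell(M)\ge\sum w_jY_j$, and the last process has drift $\lambda v\ge0$. Hence

$$\Gamma(\ell)\ge\lambda\Big(\frac1{12}-\frac\delta4\Big)\mathrm P(T>1).$$

We let $k\to\infty$ and then $\delta\to0$. ∎

We now return to the loss of [14], which includes the cost of the inspected units. For this loss the reacting producer does not raise the limiting minimax risk.

THEOREM 5. *In the problem of Section 2, let exactly $n$ units be inspected, $X_i$ of them being of category $i$. Let the loss be*

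$$\sum_{i=1}^k\{c_i(f_i-U_i)^2+d_iX_i\},\qquad d_i=g_i\sigma^2/n,$$

*where $k$, $c_i>0$ and $g_i\ge0$ are fixed. As $r\to\infty$, the minimax risk divided by $\sigma^2$ tends to*

$$C=\max_{p\in\Delta}\sum_{i=1}^k\{c_ip_i(1-p_i)+g_ip_i\}.$$

Proof. Let $p^*$ attain the maximum, and write $|z|_c^2=\sum c_iz_i^2$. Differentiating at $p^*$ towards $e_i$ and using (2.5), we get $|e_i-p^*|_c^2+g_i\le C$.

Use (2.1) with $\gamma=0$ and $z_t=p^*$. If the number of remaining units falls to the number of unused inspections, inspect all of them, but ignore the results for which $J_t=0$. The number of decisions differing from the $J_t$ is $|n-\sum J_t|$, which has mean $o(n)$. By (2.2) and (2.3), the risk divided by $\sigma^2$ is at most

$$\frac1N\sum_t\mathrm E\{|x_t-p^*|_c^2+\langle g,x_t\rangle\}+o(1)\le C+o(1).$$

Conversely, let all units be drawn independently from a Dirichlet vector with parameter $\sqrt n\,p^*$. For every plan the expected cost is $\sigma^2\langle g,p^*\rangle$. The posterior covariance of $U$ is

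$$\frac{(N-n)(N+\sqrt n)}{n+\sqrt n+1}\,\Sigma(\hat p),$$

where $\hat p$ is the posterior mean of the Dirichlet vector and $\mathrm E|\hat p-p^*|^2\le n^{-1/2}$. The Bayes risk is therefore $\sigma^2(C+o(1))$. ∎

The classical procedure, however, is no longer asymptotically minimax. Let $k=2$, $c_1=c_2=2$ and $g_1=g_2=0$, so that $C=1$. Code the categories as $\pm1$. The procedure of [8] and [14] takes a simple random sample and estimates $\sum x_t$ by

$$\frac N{n+\beta}\sum I_tx_t,\qquad\beta=\sqrt{\frac{n(N-n)}{N-1}}.$$

Let the producer alternate the categories in the first half of the lot and use a single category $x$ in the second half. The error divided by $\sigma$ is then $G+x(G'-\frac12)+o_P(1)$, where

$$G=\frac N{n\sigma}\sum_{t\le N/2}\Big(I_t-\frac nN\Big)x_t,\qquad G'=\frac N{n\sigma}\sum_{t>N/2}\Big(I_t-\frac nN\Big).$$

By the central limit theorem for simple random sampling [7], $G$ and $G'$ tend to independent centred normal variables with variances $1/2$ and $1/4$.

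Both variables are known to the producer at half time, because the sample size is fixed. He can thus choose $x$ so that the two terms of the error have the same sign. By Fatou's lemma, the lower limit of the normalized risk is at least $1+\pi^{-1/2}>1.56$.

**6. Remarks.** For a lot fixed in advance and quadratic loss, the minimax problem was solved for two categories by Hodges and Lehmann [8]. It was solved for several categories by Steinhaus [15], Trybuła [16] and Wilczyński [18], and with the cost of sampling by Rutkowska [14]. Inspection of a production process that is not under statistical control goes back at least to Wald and Wolfowitz [17].

Sampling against an opponent who sees which items were sampled was studied by Ben-Eliezer and Yogev [3] and by Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev [1]; see the survey [19]. These authors ask when the empirical distribution of the sample is close to that of the whole sequence, and they obtain orders of magnitude. Rakhlin, Sridharan and Tewari [13] characterized the uniform convergence of $\bar x-\bar\theta$. The information carried by the order of an adaptively generated record is examined in [20].

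The quantity (4.1) is a form of the sequential Rademacher complexity of [13], and the upper bounds in Theorem 3 adapt the symmetrization arguments of [1] and [13]. To our knowledge, the lower bounds for arbitrary estimators, the limits in Theorems 1 and 2, and the constant $1/\sqrt6$ are new.

Here is one consequence for the setting of [1]. Let $\mathcal E$ be a family of sets of categories that has Littlestone dimension $d\ge1$ and contains a nonempty proper subset. Put $\|z\|=\max_{E\in\mathcal E}|\sum_{i\in E}z_i|$, and let $R_r'$ be (4.1) with the $a_i'$ omitted. By [1] and [2], $R_r'$ has exact order $\sqrt{dr}$ for $r\ge d$. Also

$$\max\big(R_r'-\sqrt r,\ \sqrt{r/2}\big)\le R_r\le2R_r'.$$

By Theorem 3, for every such family and $d\le n\le N/2$, the minimax error in estimating $U/N$ has exact order $\sqrt{d/n}$. It is asked in [1] whether a lower bound of this order holds for every family when the sampler may look at an item before deciding to keep it. Our bound allows every estimator, but it does not cover such samplers.

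The number $\Gamma(\ell)$ is the expectation of $\ell$ under Peng's $G$-normal distribution with covariance set $\{\Sigma(p):p\in\Delta\}$; see [5] and [12]. The upper bound in Theorem 2 is a version of Peng's central limit theorem, and the smoothing in Lemma 1(a) follows Krylov [9]. Theorems 1 and 2 show that this expectation is also a lower bound for all estimators, as the normal expectation is in the Hájek–Le Cam theory.

Several other devices are borrowed. The summation by parts in Step 2 is the perturbed test function method [10]. The freezing of coordinates in Theorem 4(a) resembles the walk of Lovett and Meka [11]. In Theorem 4(b), $\Phi^\pm$ is the exponential weights potential [4], and (5.3) is an equation of the type used in stochastic localization [6].

The limit theorems give only the first-order term, for fixed $k$. In particular, Theorem 4 describes the minimax risk when the sample size tends to infinity before $k$ does. We have not determined the limit for losses that are not even or not convex, and we have included the cost of sampling only for quadratic loss.

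**References**

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev, *Adversarial laws of large numbers and optimal regret in online classification*, Proc. STOC 2021; arXiv:2101.09054.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT 2009.

[3] O. Ben-Eliezer and E. Yogev, *The adversarial robustness of sampling*, Proc. PODS 2020; arXiv:1906.11327.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, learning, and games*, Cambridge 2006.

[5] L. Denis, M. Hu and S. Peng, *Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths*, Potential Anal. 34 (2011), p. 139-161.

[6] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013), p. 532-569.

[7] J. Hájek, *Limiting distributions in simple random sampling from a finite population*, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960), p. 361-374.

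[8] J. L. Hodges and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist. 21 (1950), p. 182-197.

[9] N. V. Krylov, *On Shige Peng's central limit theorem*, Stochastic Process. Appl. 130 (2020), p. 1426-1434.

[10] H. J. Kushner, *Approximation and weak convergence methods for random processes*, Cambridge, Mass., 1984.

[11] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. 44 (2015), p. 1573-1582.

[12] S. Peng, *Nonlinear expectations and stochastic calculus under uncertainty*, Berlin 2019.

[13] A. Rakhlin, K. Sridharan and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields 161 (2015), p. 111-153.

[14] M. Rutkowska, *Minimax estimation of the parameters of the multivariate hypergeometric and multinomial distributions*, Zastosow. Matem. 16 (1977), p. 9-21.

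[15] H. Steinhaus, *The problem of estimation*, Ann. Math. Statist. 28 (1957), p. 633-648.

[16] S. Trybuła, *Some problems of simultaneous minimax estimation*, ibidem 29 (1958), p. 245-253.

[17] A. Wald and J. Wolfowitz, *Sampling inspection plans for continuous production which insure a prescribed limit on the outgoing quality*, ibidem 16 (1945), p. 30-49.

[18] M. Wilczyński, *Minimax estimation for the multinomial and multivariate hypergeometric distributions*, Sankhyā Ser. A 47 (1985), p. 128-132.

[19] D. P. Woodruff and S. Zhou, *The adversarial robustness of sketching and streaming algorithms*, arXiv:2607.14432.

[20] *Two histograms can match a full adaptive log*, preprint, arXiv:2612.49703.
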